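\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}

\title{What Are the Best $k$ Gas Dimensions for Your Blockchain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blockchain that meters fewer quantities than it has resources gives up some capacity. Lavee, Nisan, Pai and Resnick showed that the loss $\alpha_1$ of the best single gas measure is the reciprocal of the value of a zero-sum game, and left open how to find good measures with $k$ dimensions. We extend their theorem to every $k$: the optimal loss $\alpha_k$ is the reciprocal of the value of a game in which one player commits to a menu of $k$ mixed strategies. For $n$ resources, we find a measure of loss at most $(1+\epsilon)\alpha_k$ in time $n^{O(\alpha_k k\log k/\epsilon^2)}$ times a polynomial. This is a polynomial-time approximation scheme when $k$ and the loss are bounded. Under the randomized Exponential Time Hypothesis, the exponent $k\log k/\epsilon^2$ is optimal up to a constant factor, even when $\alpha_1\le 2$. When the loss is unbounded, it is NP-hard, for every fixed $k\ge2$, to approximate $\alpha_k$ within any constant factor below $k$, the factor that a single gas measure already achieves. Under Gap-ETH, doing so requires an exponent linear in the loss.
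\end{abstract}

\section{Introduction and Motivation}

Validators must process each block in limited time, and each of their resources, such as processor time, bandwidth and disk access, restricts what a block may contain. Protocols meter only a few quantities, because every additional fee dimension makes block building and bidding harder. The metered limits must imply the physical ones, so they exclude some blocks that the validators could have handled.

Lavee, Nisan, Pai and Resnick \cite{LNPR25} quantified this loss for one dimension. Their main theorem expresses the optimal loss $\alpha_1$ through a zero-sum game between operations and resources. For $k$ dimensions they proposed two constructions. One partitions the resources into groups, and they proved that finding the exactly optimal partition is NP-complete. The other uses a matrix factorization. They showed how to evaluate a given factorization and left open how to find a good one.

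Consider a chain with two operations, executed $x_1$ and $x_2$ times, and three resources that impose
\begin{equation}\label{eq:example}
x_1\le1,\qquad x_2\le1,\qquad \tfrac23(x_1+x_2)\le1 .
\end{equation}
One gas measure loses a factor of $3/2$, and the best partition into two groups loses $4/3$. The two limits $x_1+x_2/3\le1$ and $x_1/3+x_2\le1$ are also safe, and they lose only $7/6$. Neither of them corresponds to a group of resources. How can a designer find such limits in general, and know that no others are much better?

We answer this question as follows.
\begin{enumerate}
\item The game characterization extends to the optimal loss $\alpha_k$ over \emph{all} $k$-dimensional measures (Theorem~\ref{th:game}).
\item A search over the strategies of this game finds a measure within a factor $1+\epsilon$ of optimal. It takes polynomial time when $k$, $\epsilon$ and a bound on the loss are fixed (Theorem~\ref{th:alg}).
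\item Without a bound on the loss, it is NP-hard, for each fixed $k$, to tell whether $k$ dimensions reduce the loss by the largest possible factor or by almost nothing. Under Gap-ETH, the exponent of the running time must grow linearly with the loss (Theorem~\ref{th:gap}).
\item With bounded loss, the exponent of our algorithm is optimal in $k$ and $\epsilon$ simultaneously under randomized ETH (Theorem~\ref{th:eth}).
\end{enumerate}
The first result follows from duality. Most of the work goes into the other three.

Other work on multidimensional fees studies prices and welfare \cite{DECA23,ADM25} or simulates proposed mechanisms \cite{WSLV26}. Kiayias et al.\ \cite{KKPZ25} recommend using a few synthetic dimensions, which are the objects we optimize. We know of no earlier approximation scheme or inapproximability result for $\alpha_k$. Committing to a menu is the idea behind finite adaptability \cite{BC10}. It also underlies the strategy portfolios of Drabent, Kub\'i\v{c}ek and Lis\'y \cite{DKL25}, who give an NP-hardness proof and integer programs for a different, additive objective.

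Our algorithm combines multiplicative weights \cite{FS99} with branching on which member of a solution should handle a violated constraint, as in \cite{BHI02,SGW20}. The closest analysis is that of Diakonikolas, Kane and Manurangsi \cite{DKM20}, who bound the number of guesses of a halfspace learner by an online mistake bound. Our reductions borrow from Feige's set cover gadgets \cite{Fei98}, the composition of projection games with expanders \cite{Mos14,BSVV15}, and classical random access codes \cite{ANTV02}.

\section{Model}

We use the model of \cite{LNPR25}, with every capacity scaled to $1$. There are $m$ operations and $n$ resources, and operation $i$ uses $w_{ij}\ge0$ units of resource $j$. The matrix $W=(w_{ij})$ has columns $w_1,\dots,w_n$ and no zero row. In algorithmic statements $W$ is rational and $N$ is its length in bits. Inequalities between vectors or matrices are entrywise, and $\log$ is to base $2$.

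A \emph{block} is a vector $x\in\mathbb{R}^m_{\ge0}$. For a non-negative matrix $A$ with $m$ rows and columns $a_r$, write $\norm{x}_A=\max_r a_r\cdot x$. A block is \emph{feasible} if $\norm{x}_W\le1$ and \emph{full} if $\norm{x}_W=1$.

\begin{definition}
A $k$-dimensional gas measure is a matrix $A\in\mathbb{R}_{\ge0}^{m\times k}$, whose columns we call \emph{meters}. It \emph{represents} $W$ if every block with $\norm{x}_A\le1$ is feasible. Its \emph{loss} is the maximum of $\norm{x}_A$ over feasible blocks. The \emph{$k$-dimensional approximability} $\alpha_k$ is the infimum of the losses of the $k$-dimensional measures that represent $W$.
\end{definition}

By scaling, $A$ represents $W$ with loss at most $\alpha$ exactly when
\[
\norm{x}_W\le\norm{x}_A\le\alpha\norm{x}_W\qquad\text{for all }x\ge0 .
\]
For $k=1$ the best meter is $g_i=\max_j w_{ij}$, and the main theorem of \cite{LNPR25} says that $1/\alpha_1$ is the value of the game with utilities $u_{ij}=w_{ij}/g_i$.

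A partition of the resources into $k$ groups gives a representing measure, by using the best single meter for each group. As in \cite{LNPR25}, the loss of the partition is the largest single-dimensional approximability of one of its groups. This is at least $\alpha_k$.

\begin{observation}\label{obs:range}
$\alpha_1/k\le\alpha_k\le\alpha_1\le n$, and $\alpha_k$ is non-increasing in $k$.
\end{observation}

Indeed, meters can be repeated, and the sum of the meters of a representing measure is a representing meter with at most $k$ times the loss. The matrix $W$ represents itself with loss $1$, which gives $\alpha_1\le n$.

\section{Results}

Consider the following game. The resource player announces $k$ probability distributions over resources. The operation player then chooses a full block. Finally, the resource player selects one of the announced distributions and receives the expected utilization of a resource drawn from it.

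\begin{definition}
A \emph{menu} is an $n\times k$ matrix $Y$ whose columns $y_1,\dots,y_k$ are probability vectors. Its \emph{value} is
\[
\val(Y)=\min_{x\ \mathrm{full}}\ \max_{r\le k}\ x^{\top}Wy_r .
\]
\end{definition}

The proofs of all theorems are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{th:game}
For every $k\ge1$,
\[
\frac1{\alpha_k}=\max_Y\val(Y).
\]
Every menu of positive value gives a representing measure $WY/\val(Y)$ with loss at most $1/\val(Y)$. Equivalently, $\alpha_k$ is the least $\alpha$ for which $W\le\alpha WYC$ for some column-stochastic matrices $Y\in\mathbb{R}^{n\times k}$ and $C\in\mathbb{R}^{k\times n}$.
\end{theorem}

For $k=1$ the last condition reads $g\le\alpha Wy$. Thus $1/\alpha_1=\max_y\min_i\sum_j u_{ij}y_j$, which is the theorem of \cite{LNPR25}. For larger $k$, the theorem shows that their factorization approach loses nothing, and that each meter may be taken proportional to a mixture of physical resources.

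Table~\ref{tab:example} gives an optimal menu for example~\eqref{eq:example}. To see that $7/6$ cannot be improved, note that each operation must be charged at least $1$ by some meter. If one meter does this for both operations, the loss is at least $3/2$. Otherwise both meters have an entry of at least $1$. Since $(3/4,3/4)$ is full, one of them has entries summing to at least $4/3$. That meter charges at least $7/6$ for one of the feasible blocks $(1,1/2)$ and $(1/2,1)$.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c||c|c|}
\hline
 & $w_1$ & $w_2$ & $w_3$ & $a_1$ & $a_2$\\ \hline\hline
Op1 & 1 & 0 & 2/3 & 1 & 1/3\\ \hline
Op2 & 0 & 1 & 2/3 & 1/3 & 1\\ \hline\hline
$y_1$ & 4/7 & 0 & 3/7 & \multicolumn{2}{c|}{$\val(Y)=6/7$}\\ \hline
$y_2$ & 0 & 4/7 & 3/7 & \multicolumn{2}{c|}{$\alpha_2=7/6$}\\ \hline
\end{tabular}
\caption{\small The system \eqref{eq:example}, an optimal menu, and its meters $a_r=\frac76Wy_r$.}
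\label{tab:example}
\end{table}

For $k\ge2$, the outer maximization is no longer a linear program. It can nevertheless be solved to any accuracy by a shallow search. If a menu is poor, some full block gives a low payoff against all of its distributions. The same block gives a high payoff against some distribution of an optimal menu. We do not know which one, so we try all $k$ possibilities, each time shifting the corresponding distribution toward the resources that the block uses heavily. A correct guess makes progress in relative entropy, and only $O(\alpha_k k\log n/\epsilon^2)$ correct guesses are needed.

\begin{theorem}\label{th:alg}
There is a deterministic algorithm that, given $W$, $k\ge2$ and $\epsilon\in(0,1]$, returns a $k$-dimensional gas measure that represents $W$ with loss at most $(1+\epsilon)\alpha_k$. Its running time is
\[
n^{O(\alpha_k\,k\log k/\epsilon^2)}\cdot\poly(N,k,1/\epsilon).
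\]
\end{theorem}

The algorithm does not need to know $\alpha_k$. Its exponent depends neither on the number of operations or resources nor on the range of the entries of $W$.

\section{Limits on Finding $k$-Dimensional Measures}

The exponent in Theorem~\ref{th:alg} involves the loss, the dimension and the accuracy. We show that the dependence on each of them is necessary. An algorithm \emph{approximates $\alpha_k$ within a factor $\phi$} if it outputs a number in $[\alpha_k,\phi\alpha_k]$. The loss of a given measure can be computed by linear programming, so lower bounds for this task also apply to finding measures.

We use the randomized forms of two standard hypotheses. ETH \cite{IP01} states that, for some $s>0$, no bounded-error algorithm decides 3-SAT on $n_0$ variables in time $O(2^{sn_0})$. Gap-ETH (see \cite{Man20}) states that, for some $\delta>0$, no $2^{o(n_0)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a $\delta$ fraction of the clauses.

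\subsection{Large Losses}

By Observation~\ref{obs:range}, $k$ dimensions improve on one by a factor between $1$ and $k$. It is hard to tell even the two ends of this range apart.

\begin{theorem}\label{th:gap}
Fix integers $K\ge k\ge2$ and a rational $\epsilon\in(0,1)$. It is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(a)] $\alpha_k=\alpha_1/k$, and some partition of the resources into $k$ groups has loss at most $(1+\epsilon)\alpha_1/k$.
\item[(b)] $\alpha_K\ge(1-\epsilon)\alpha_1$.
\end{enumerate}
Assuming Gap-ETH, they cannot be distinguished in time $F(\alpha_1)\,N^{o(\alpha_1)}$ for any function $F$.
\end{theorem}

The number $\alpha_1$ is computable in polynomial time and approximates $\alpha_k$ within a factor $k$. Taking $\epsilon$ small in Theorem~\ref{th:gap} therefore gives an exact threshold.

\begin{corollary}
Assume $\mathrm{P}\ne\mathrm{NP}$ and fix $k\ge2$. The best constant factor within which $\alpha_k$ can be approximated in polynomial time is exactly $k$. For fixed $K$ and $\phi<k$, no polynomial-time algorithm always finds a representing $K$-dimensional measure of loss at most $\phi\alpha_k$. The loss of the best partition into $k$ groups cannot be approximated within any constant factor below $k$ in polynomial time either.
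\end{corollary}

The last statement strengthens the hardness of exact partitioning proved in \cite{LNPR25}. Moreover, for fixed $k$ the numbers $\alpha_1$ and $\alpha_k$ are within a constant factor of each other. So under Gap-ETH, the linear dependence of our exponent on $\alpha_k$ is needed for every constant approximation factor below $k$.

\subsection{Small Losses}

When the loss is bounded, Theorem~\ref{th:alg} runs in time $N^{O(k\log k/\epsilon^2)}$. This bound is tight, including the factor $\log k$.

\begin{theorem}\label{th:eth}
Assume randomized ETH. There are absolute constants $c,\epsilon_0>0$ such that, for every $k\ge2$ and every rational $\epsilon\in(0,\epsilon_0]$, no algorithm approximates $\alpha_k$ within a factor $1+\epsilon$ in time $O\bigl(N^{c\,k\log k/\epsilon^2}\bigr)$. This holds even for systems with $\alpha_1\le2$.
\end{theorem}

The reason is that a mixture of $n$ resources can store a sparse vector with about $\log n/\epsilon^2$ ones, so that every coordinate can be read with margin $\epsilon$. The $k$ meters together store $k\log n/\epsilon^2$ ones, and the choice of the meter that holds each of them carries $\log k$ bits.

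\section{Practical Considerations}

The search can be stopped at any time, since every menu it visits gives a safe measure. It also produces lower bounds. In the notation of the proof of Theorem~\ref{th:alg}, if the best value found up to depth $t\ge1$ is $\hat v$, then
\[
\alpha_k\ge\min\{t/\Lambda,\ (1-3\gamma)/\hat v\}.
\]
A designer can therefore certify that a given number of dimensions is not enough.

Our guarantees are asymptotic. We have not optimized constants or run the algorithm on a real instruction set, and the hard instances have many resources. Theorems~\ref{th:gap} and~\ref{th:eth} treat two regimes, fixed $k$ and bounded loss. They do not show that the whole product $\alpha_k k\log k/\epsilon^2$ is necessary when all of its factors grow together. Finally, we keep the assumptions of \cite{LNPR25} that resource use is known and additive and that blocks are divisible. We study capacity only, and not prices or incentives.

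\begin{thebibliography}{LNPR25}\small
\bibitem[ADM25]{ADM25} G. Angeris, T. Diamandis, C. Moallemi. Multidimensional blockchain fees are (essentially) optimal. AFT 2025.
\bibitem[ANTV02]{ANTV02} A. Ambainis, A. Nayak, A. Ta-Shma, U. Vazirani. Dense quantum coding and quantum finite automata. \emph{J. ACM} 49, 2002.
\bibitem[BC10]{BC10} D. Bertsimas, C. Caramanis. Finite adaptability in multistage linear optimization. \emph{IEEE Trans. Automatic Control} 55, 2010.
\bibitem[BHI02]{BHI02} M. B\u{a}doiu, S. Har-Peled, P. Indyk. Approximate clustering via core-sets. STOC 2002.
\bibitem[BSVV15]{BSVV15} A. Bhangale, R. Saptharishi, G. Varma, R. Venkat. On fortification of projection games. RANDOM 2015.
\bibitem[DECA23]{DECA23} T. Diamandis, A. Evans, T. Chitra, G. Angeris. Designing multidimensional blockchain fee markets. AFT 2023.
\bibitem[Din07]{Din07} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54, 2007.
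\bibitem[DKL25]{DKL25} K. Drabent, O. Kub\'i\v{c}ek, V. Lis\'y. Understanding optimal portfolios of strategies for solving two-player zero-sum games. arXiv:2511.18658.
\bibitem[DKM20]{DKM20} I. Diakonikolas, D. Kane, P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. arXiv:2007.15220.
\bibitem[Fei98]{Fei98} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
\bibitem[FS99]{FS99} Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior} 29, 1999.
\bibitem[IP01]{IP01} R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.} 62, 2001.
\bibitem[KKPZ25]{KKPZ25} A. Kiayias, E. Koutsoupias, G. Panagiotakos, K. Zioga. One-dimensional vs.\ multi-dimensional pricing in blockchain protocols. arXiv:2506.13271.
\bibitem[LNPR25]{LNPR25} N. Lavee, N. Nisan, M. Pai, M. Resnick. Does your blockchain need multidimensional transaction fees? arXiv:2504.15438.
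\bibitem[Man20]{Man20} P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). SODA 2020. arXiv:1910.11850.
\bibitem[Mos14]{Mos14} D. Moshkovitz. Parallel repetition from fortification. FOCS 2014.
\bibitem[Raz98]{Raz98} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\bibitem[SGW20]{SGW20} A. Subramanyam, C. Gounaris, W. Wiesemann. $K$-adaptability in two-stage mixed-integer robust optimization. \emph{Math. Program. Comput.} 12, 2020.
\bibitem[WSLV26]{WSLV26} F. Wu, M. I. Silva, S. Leonardos, C. Ventre. More meters or more prices? One- vs.\ multi-dimensional fee mechanisms on Ethereum. arXiv:2610.33455.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The Game}

\begin{proof}[Proof of Theorem~\ref{th:game}]
For a non-negative vector $a$ and a non-negative matrix $M$,
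\begin{equation}\label{eq:dom}
a\cdot x\le\norm{x}_M\ \text{ for all }x\ge0
\quad\Longleftrightarrow\quad
a\le Mc\ \text{ for some probability vector }c .
\end{equation}
Indeed, with $x$ and $c$ ranging over probability vectors, the left side says $\max_x\min_c x^\top(a-Mc)\le0$ and the right side says $\min_c\max_x x^\top(a-Mc)\le0$. These agree by the minimax theorem.

Let $Y$ be a menu and $\nu>0$. By scaling, $\val(Y)\ge\nu$ holds exactly when $WY/\nu$ represents $W$. By \eqref{eq:dom}, applied to each $w_j$, this holds exactly when $W\le WYC/\nu$ for some column-stochastic $C$. Since $x^\top Wy_r\le1$ for every feasible $x$, the measure $WY/\nu$ has loss at most $1/\nu$.

Conversely, let $A$ represent $W$ with loss $\alpha$. Each meter satisfies $a_r\cdot x\le\alpha\norm{x}_W$ for all $x\ge0$, so \eqref{eq:dom} gives a probability vector $y_r$ with $a_r\le\alpha Wy_r$. Then $\alpha WY\ge A$ also represents $W$, and hence $\val(Y)\ge1/\alpha$.

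Finally, the set of full blocks is compact because $W$ has no zero row. So $\val$ is continuous and attains its maximum.
\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Set $\gamma=1/\lceil6/\epsilon\rceil$ and $\Lambda=k\lceil\log n\rceil/\gamma^2$. We build a $k$-ary tree of menus. At the root, all $k$ distributions are uniform. At a node $Y$ we do the following.
\begin{enumerate}
\item Compute $\val(Y)$ and a full block $x$ attaining it. This takes $n$ linear programs, one for each choice of a resource that $x$ saturates.
\item Let $p_j\in[0,1]$ be $w_j\cdot x$ rounded down to a multiple of $\gamma/n$.
\item For each $r\le k$, create a child in which only $y_r$ changes, to
\[
y'_{rj}=y_{rj}\,\frac{1+\gamma p_j}{1+\gamma\,y_r\cdot p}.
\]
\end{enumerate}
We explore the tree level by level. After completing depth $t$, let $\hat Y$ be the best menu seen and $\hat v$ its value. If $t\hat v>\Lambda$, we stop and return $W\hat Y/\hat v$.

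Let $Y^*$ be an optimal menu, with value $\nu=1/\alpha_k\ge1/n$. We claim that
\begin{equation}\label{eq:depth}
t\nu>\Lambda\quad\Longrightarrow\quad \hat v\ge(1-3\gamma)\nu .
\end{equation}
Consider the potential
\[
\Phi(Y)=\sum_r\sum_j y^*_{rj}\ln\frac{y^*_{rj}}{y_{rj}} .
\]
It is a sum of relative entropies, so it is non-negative, and at the root it is at most $k\ln n\le\gamma^2\Lambda$.

Take a node with $\val(Y)<(1-3\gamma)\nu$, and let $x$ be its block. Since $x$ is full, some $r$ has $x^\top Wy^*_r\ge\nu$. For this $r$,
\[
y^*_r\cdot p\ge\nu-\gamma/n\ge(1-\gamma)\nu,
\qquad
y_r\cdot p\le\val(Y)<(1-3\gamma)\nu .
\]
We have $(1-\gamma)u\le\ln(1+u)\le u$ for $0\le u\le\gamma$. So moving to child $r$ decreases $\Phi$ by
\[
\sum_j y^*_{rj}\ln(1+\gamma p_j)-\ln(1+\gamma\,y_r\cdot p)
\ge\gamma(1-\gamma)^2\nu-\gamma(1-3\gamma)\nu\ge\gamma^2\nu .
\]
If \eqref{eq:depth} failed, we could take $t$ such steps from the root and make $\Phi$ negative. This proves the claim.

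When the algorithm stops, $t\nu\ge t\hat v>\Lambda$. By \eqref{eq:depth} and Theorem~\ref{th:game}, its output represents $W$ with loss at most $\alpha_k/(1-3\gamma)\le(1+\epsilon)\alpha_k$.

Once $t>2\Lambda\alpha_k$, \eqref{eq:depth} gives $\hat v\ge\nu/2$, and the algorithm stops. It therefore visits at most
\[
2k^{2\Lambda\alpha_k+1}=2k\cdot n^{O(\alpha_k k\log k/\epsilon^2)}
\]
nodes. Up to normalization, each entry of a menu is a product of at most $2\Lambda n+1$ numbers of the form $1+\gamma^2\ell/n$, where $\ell\le n/\gamma$ is a non-negative integer. All menus thus have polynomial bit length, and each node takes polynomial time.
\end{proof}

\subsection{From Covering Problems to Gas Measures}

In a gas instance, the columns of $W$ have two roles. They must be dominated by mixtures of meters, and they are also the material from which meters are made. Both reductions use a lemma that separates these roles.

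A \emph{covering instance} is a non-negative matrix $P$, whose rows are called \emph{items} and whose columns are called \emph{supplies}, together with a partition of the items into non-empty \emph{demands}. A \emph{$k$-cover of cost $\beta$} consists of non-negative weight vectors $q_1,\dots,q_k$ on the supplies, each of total weight at most $\beta$, such that the indicator vector of every demand is at most some convex combination of $Pq_1,\dots,Pq_k$.

Given $\eta>0$ and a positive integer $R$, define a system $W(P,\eta,R)$ as follows. Its operations are the pairs $(e,i)$, where $e$ is an item and $i\in[R]$ is called the \emph{copy}. It has two kinds of resources.
\begin{itemize}
\item For each supply $p$ there is a \emph{shared} resource. Operation $(e,i)$ uses $\eta p_e$ units of it.
\item For each demand $T$ and copy $i$ there is a \emph{private} resource. The operations $(e,i)$ with $e\in T$ use one unit of it, and the others use none.
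\end{itemize}

\begin{lemma}\label{lem:transfer}
The system $W(P,\eta,R)$ has the following properties.
\begin{enumerate}
\item[(i)] If there is a $k$-cover of cost $\beta$ with $\eta p\le\frac1k\sum_rPq_r$ for every supply $p$, then $\alpha_k\le\beta/\eta$.
\item[(ii)] If $K\alpha_K\le\zeta R$ for some $\zeta\in(0,1)$, then there is a $K$-cover of cost $\eta\alpha_K/(1-\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let meter $r$ charge $(Pq_r)_e$ for operation $(e,i)$. Each private column is at most a convex combination of the meters, and each shared column is at most their average. So the meters represent $W$. Each meter is a non-negative combination of shared columns with total weight at most $\beta/\eta$, which bounds the loss.

(ii) By Theorem~\ref{th:game}, there are distributions $y_1,\dots,y_K$ such that every column of $W$ is at most a convex combination of the vectors $\alpha_KWy_\ell$. The total mass of these distributions is $K$, so the private resources of some copy $i$ carry mass at most $K/R$. Let $y'_\ell$ be the restriction of $y_\ell$ to the shared resources. For every item $e$,
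\[
(\alpha_KWy_\ell)_{(e,i)}\le\eta\alpha_K(Py'_\ell)_e+\zeta .
\]
Apply this to the convex combination that dominates the private resource $(T,i)$. The same combination of the vectors $\eta\alpha_KPy'_\ell$ is at least $1-\zeta$ on $T$. Hence the vectors $q_\ell=\eta\alpha_Ky'_\ell/(1-\zeta)$ form the required cover.
\end{proof}

\subsection{Hardness for Large Losses}

A Label Cover instance consists of a bi-regular bipartite graph on $U\cup V$, label sets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling $\sigma$ satisfies the edge $(u,v)$ if $\pi_{uv}(\sigma_u)=\sigma_v$. The value of the instance is the largest fraction of edges that a labeling satisfies. We use three known facts.
\begin{enumerate}
\item For every $\delta>0$, it is NP-hard to distinguish value $1$ from value at most $\delta$ \cite{Raz98,Fei98}.
\item Assuming Gap-ETH, for every $\delta>0$ and every function $F$, this cannot be done in time $F(|U|)\cdot(\text{size})^{o(|U|)}$ \cite[Theorems 1 and 9]{Man20}.\footnote{Theorem 9 of \cite{Man20} gives bi-regular instances of any constant right degree $t$. In the negative case, under any labeling, at most a $\delta'$ fraction of the right vertices have two neighbors with the same projected label, for any chosen $\delta'>0$. The value is then at most $\delta'+1/t$.}
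\item For every $\lambda>0$ there is a $D$ such that, on any number of vertices, one can construct in polynomial time a $D$-regular multigraph whose random walk has all non-trivial eigenvalues in $[-\lambda,\lambda]$. (Add loops to the expanders in \cite[Section 2]{Din07} and take a power.)
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Put $\theta=\epsilon/2$, $\eta=\epsilon/k$ and $S=2Kk/\theta$. Choose $\delta>0$ with $S\sqrt{2K\delta}<\theta/2$. Take a Label Cover instance with this $\delta$, let $\kappa=|U|$, and let $H$ be an expander on the vertex set $U$ with $\lambda=\sqrt\delta$.

\medskip\noindent\emph{Construction.}
Write the labels in $\Sigma_V$ as distinct binary vectors of length $\lceil\log|\Sigma_V|\rceil$, and identify $[k]$ with $\mathbb{Z}_k$. Let $\Omega$ be the set of affine maps from such vectors to $\mathbb{Z}_k$. It has polynomial size. For a uniform $\omega\in\Omega$, the values $\omega(\tau)$, $\tau\in\Sigma_V$, are uniform and pairwise independent, because two distinct binary vectors differ by $\pm1$ in some coordinate.

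To draw a \emph{random item}, choose a uniform edge $(u,v)$, a random $H$-neighbor $h$ of $u$, and an independent uniform $\omega\in\Omega$. Both $u$ and $h$ are uniform on $U$. The covering instance is the following.
\begin{itemize}
\item The items are the possible outcomes $(h,u,v,\omega)$.
\item There is one demand for each pair $(v,\omega)$, consisting of the items that end in this pair.
\item There is a supply $(h,\sigma,r)$ for each $h\in U$, each labeling $\sigma$ of the $H$-neighbors of $h$, and each $r\in[k]$. It is the indicator vector of the items $(h,u,v,\omega)$ that have this $h$ and satisfy $\omega(\pi_{uv}(\sigma_u))=r$.
\end{itemize}
Let $W=W(P,\eta,R)$ with $R=\lceil Kk\kappa/(\eta\theta)\rceil$. List every shared resource $k$ times. This does not change $\norm{\cdot}_W$, and it matters only for partitions. The construction takes polynomial time.

\medskip\noindent\emph{The single-dimensional loss.}
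We show that $\alpha_1=k\kappa/\eta$. The best meter charges $1$ for every operation. Fix one $\sigma$ for each $h$. The resulting $k\kappa$ supplies sum to the all-ones vector, so a feasible block has total size at most $k\kappa/\eta$.

Conversely, consider the block of total size $k\kappa/\eta$ that is distributed as a random item in a uniform copy. Every supply has expectation $1/(k\kappa)$ on a random item, so this block uses exactly one unit of each shared resource. It uses at most $k\kappa/(\eta R)\le1$ units of each private resource. It is therefore feasible.

\medskip\noindent\emph{Value $1$ implies (a).}
Let $\sigma^*$ satisfy all edges. Let $q_r$ put weight $1$ on the supply $(h,\sigma^*,r)$ for every $h$, with $\sigma^*$ restricted to the neighbors of $h$. Then $Pq_r$ is the indicator vector of the items with $\omega(\sigma^*_v)=r$. This is a $k$-cover of cost $\kappa$, and $\frac1k\sum_rPq_r$ has all entries equal to $1/k\ge\eta$. By Lemma~\ref{lem:transfer}(i), $\alpha_k\le\kappa/\eta=\alpha_1/k$. Observation~\ref{obs:range} gives equality.

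For the partition, give group $r$ one listing of every shared resource, and the private resources of the demands with $\omega(\sigma^*_v)=r$. In each copy, the best meter of this group is at most $Pq_r+\eta\sum_{r'}Pq_{r'}$. This is a combination of the group's own shared columns, with total weight $(\kappa+\eta k\kappa)/\eta=(1+\epsilon)\alpha_1/k$.

\medskip\noindent\emph{Value at most $\delta$ implies (b).}
Suppose that $\alpha_K<(1-\epsilon)\alpha_1$. Since $K\alpha_K\le\theta R$, Lemma~\ref{lem:transfer}(ii) gives a $K$-cover $q_1,\dots,q_K$ of cost
\[
k\kappa\,\frac{1-2\theta}{1-\theta}\le(1-\theta)k\kappa .
\]
Let $s_\ell(h)$ be the weight that $q_\ell$ puts on the supplies of $h$. Then $\E\, s_\ell(h)\le(1-\theta)k$. Call $h$ \emph{heavy} if $\sum_\ell s_\ell(h)>S$. By Markov's inequality, $h$ is heavy with probability at most $\theta/2$.

Set all weights on supplies of heavy vertices to zero, keeping the notation $q_\ell$ and $s_\ell$. Now $s_\ell\le S$ everywhere, and $(Pq_\ell)_e$ is unchanged for every item $e$ whose $h$ is not heavy. For a random item $e$, define
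\[
b_\ell(v,\omega)=\E\bigl[(Pq_\ell)_e\mid v,\omega\bigr].
\]
For each demand $(v,\omega)$, some convex combination of the $Pq_\ell$ is still at least $1$ on all of its items whose $h$ is not heavy. Averaging over these items gives $\max_\ell b_\ell(v,\omega)\ge\Pr[h\text{ is not heavy}\mid v]$. Hence
\begin{equation}\label{eq:large}
\E\max_\ell b_\ell\ge1-\theta/2 .
\end{equation}

We now show that each $b_\ell$ is concentrated near a smaller mean. Fix $\ell$, and define
\[
Q(v,\tau,r)=\E\Bigl[\sum_{\sigma:\ \pi_{uv}(\sigma_u)=\tau}q_\ell(h,\sigma,r)\ \Big|\ v\Bigr],
\qquad
Q(v,\tau)=\sum_rQ(v,\tau,r).
\]
Then
\[
b_\ell(v,\omega)=\sum_\tau Q(v,\tau,\omega(\tau)),
\qquad
\sum_\tau Q(v,\tau)=\E[s_\ell(h)\mid v]\le S .
\]
In particular, $\E[b_\ell\mid v]=\E[s_\ell(h)\mid v]/k$, and so $\E\, b_\ell\le1-\theta$.

Given $u$, the vertex $h$ is independent of $v$. Jensen's inequality and the expansion of $H$ therefore give
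\[
\Var\bigl(\E[b_\ell\mid v]\bigr)\le\Var\bigl(\E[s_\ell(h)\mid u]\bigr)\le\lambda^2S^2=\delta S^2 .
\]
Pairwise independence of the values of $\omega$ gives
\[
\Var(b_\ell\mid v)\le\sum_\tau Q(v,\tau)^2\le S\max_\tau Q(v,\tau).
\]

To bound the last maximum, label each $v$ by a maximizing $\tau$, and label each $u$ at random as follows. Choose a random $H$-neighbor $h$ of $u$. Select the supply $(h,\sigma,r)$ with probability $q_\ell(h,\sigma,r)/S$, and use the label $\sigma_u$. With the remaining probability use an arbitrary label. The expected fraction of satisfied edges is at least $\E\max_\tau Q(v,\tau)/S$. Thus $\E\max_\tau Q(v,\tau)\le\delta S$.

By the law of total variance, $\Var(b_\ell)\le2\delta S^2$. Consequently,
\[
\E\max_\ell b_\ell\le1-\theta+\Bigl(\sum_\ell\Var(b_\ell)\Bigr)^{1/2}\le1-\theta+S\sqrt{2K\delta}<1-\theta/2,
\]
which contradicts \eqref{eq:large}.

This proves NP-hardness. The reduction takes polynomial time, and $\alpha_1=(k^2/\epsilon)|U|$ is a fixed multiple of $|U|$. The Gap-ETH statement therefore follows from the second fact.
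\end{proof}

\subsection{Hardness for Small Losses}

\begin{proof}[Proof of Theorem~\ref{th:eth}]
Fix $k\ge2$ and $\epsilon\le1/1875$. Put $\rho=1875\epsilon\le1$ and $\xi=\epsilon/5$. We give a randomized reduction from a 3-CNF formula with $n_0$ variables and no repeated clauses. Polynomial factors in $n_0$ may depend on $k$ and $\epsilon$.

\medskip\noindent\emph{Encoding the formula.}
Split the variables into $M\le2n_0/\log k+1$ groups, each of size at most $\lfloor\log k\rfloor$. For each group $X$, fix a surjection from $[k]$ onto the truth assignments of $X$, and precompose it with an independent uniform cyclic shift of $[k]$. Each \emph{value} $r\in[k]$ now names an assignment of $X$.

A \emph{conflict} is a set $\Gamma$ of at most three pairs $(X,r)$, one for each group that some clause touches, whose named assignments falsify that clause. The formula is satisfiable exactly when some choice of one value per group contains no conflict.

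For each $r\in[k]$, define affine functions of $z\in\mathbb{R}^M$, one for each group and one for each conflict:
\[
f_{X,r}(z)=z_X-1,
\qquad
f_{\Gamma,r}(z)=\sum_{X:\ (X,r)\in\Gamma}(1-z_X)-1 .
\]
Each has a constant term of absolute value at most $2$ and a linear part of $\ell_1$-norm at most $3$.

\medskip\noindent\emph{The covering instance.}
Let $d=2M/k$ and $Z=\lceil10k(M+1)3^{\lceil\rho^2d\rceil}/\xi^2\rceil$. Draw independent uniform vectors $c^1,\dots,c^Z\in\{-1,1\}^M$, independently of the shifts.

The items are the groups, the conflicts, and $k$ \emph{anchors}. Each item is a demand by itself. The supplies are the pairs $(r,\ell)\in[k]\times[Z]$, and we call $r$ the \emph{type} of the supply. The entry of supply $(r,\ell)$ at a group or conflict $e$ is
\[
1+\frac{\rho}{25}\,f_{e,r}(c^\ell/\rho).
\]
Its entry is $1$ at anchor $r$ and $4/5$ at the other anchors. All entries lie in $[4/5,6/5]$.

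Let $W=W(P,2/3,\lceil2k/\epsilon\rceil)$. Its best single meter charges $1$ for every operation, and every entry of a shared column is at least $8/15$. Hence $\alpha_1\le15/8<2$.

\medskip\noindent\emph{Satisfiable formulas.}
Fix a satisfying assignment and, before the shifts are drawn, a preimage of its restriction to each group. After the shifts, this gives a conflict-free choice of values $r_X$ that are independent and uniform. Let $z^r\in\{0,1\}^M$ indicate the groups with $r_X=r$. By Chebyshev's inequality, with probability $1-o(1)$ every $z^r$ has at most $d$ ones. Condition on shifts for which this holds.

Every group or conflict $e$ has an $r$ with $f_{e,r}(z^r)\ge0$. For a group $X$, take $r=r_X$. For a conflict $\Gamma$, take a pair $(X,r)\in\Gamma$ with $r\ne r_X$.

Define $h_r(c)=\prod_X(1+\rho z^r_Xc_X)\ge0$. For a uniform $c\in\{-1,1\}^M$,
\[
\E\, h_r(c)=1,\qquad
\E\, h_r(c)c_X=\rho z^r_X,\qquad
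\E\, h_r(c)^2\le(1+\rho^2)^d\le3^{\rho^2d}.
\]
Let $q_r$ put weight $h_r(c^\ell)/Z$ on each supply $(r,\ell)$, and no weight on other types. By Chebyshev's inequality and a union bound over $k(M+1)$ events, with probability at least $9/10$ we have, for all $r$ and $X$,
\[
\Bigl|\sum_\ell q_r(r,\ell)-1\Bigr|\le\xi,
\qquad
\Bigl|\sum_\ell q_r(r,\ell)\,c^\ell_X-\rho z^r_X\Bigr|\le\xi .
\]
In that event, every group or conflict $e$ satisfies
\[
(Pq_r)_e\ge1+\frac{\rho}{25}f_{e,r}(z^r)-\Bigl(1+\frac2{25}+\frac3{25}\Bigr)\xi ,
\]
and $Pq_r$ is at least $1-\xi$ at anchor $r$. So every item receives at least $1-2\xi$ from some $q_r$.

Dividing the $q_r$ by $1-2\xi$ gives a $k$-cover in which each total weight lies in $[1,1+\epsilon]$. All entries of each $Pq_r$ are then at least $\frac45=\frac23\cdot\frac65$. Lemma~\ref{lem:transfer}(i) applies and gives $\alpha_k\le\frac32(1+\epsilon)$.

\medskip\noindent\emph{Unsatisfiable formulas.}
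We show that, for every outcome of the random choices, $\alpha_k\le\frac32(1+\epsilon)^2$ implies that the formula is satisfiable. Lemma~\ref{lem:transfer}(ii) with $\zeta=\epsilon$ gives a $k$-cover of cost $(1+\epsilon)^2/(1-\epsilon)\le1+5\epsilon$. Add weight until each total is exactly $1+5\epsilon$, and normalize. We obtain distributions $\mu_1,\dots,\mu_k$ on supplies such that every item has expected entry at least $1-5\epsilon$ under one of them.

A distribution that achieves this for anchor $r$ puts mass at most $25\epsilon<1/2$ outside type $r$. Different anchors therefore need different distributions, and we may renumber so that $\mu_r$ serves anchor $r$. Conditioning $\mu_r$ on type $r$ changes each expected entry by at most $\frac25\cdot25\epsilon=10\epsilon$.

Let $z^r$ be the mean of $c^\ell/\rho$ under this conditional distribution. Since the functions $f_{e,r}$ are affine, every group or conflict $e$ has an $r$ with $1+\frac{\rho}{25}f_{e,r}(z^r)\ge1-15\epsilon$, that is,
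\begin{equation}\label{eq:sound}
f_{e,r}(z^r)\ge-1/5 .
\end{equation}
In particular, we can give each group $X$ a value $r$ with $z^r_X\ge4/5$. If this choice contained a conflict $\Gamma$, then $f_{\Gamma,r}(z^r)\le3/5-1=-2/5$ for every $r$, contradicting \eqref{eq:sound}. So the formula is satisfiable.

\medskip\noindent\emph{Running time.}
Given an approximation of $\alpha_k$ within a factor $1+\epsilon$, accept if it is at most $\frac32(1+\epsilon)^2$. This never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $9/10-o(1)$. Both the length $N$ and the time needed to construct $W$ are at most
\[
Z\cdot\poly(n_0)\le2^{C_0\epsilon^2n_0/(k\log k)}\poly(n_0)
\]
for an absolute constant $C_0$.

Let $s$ be the constant in ETH. Choose $\epsilon_0\le1/1875$ with $C_0\epsilon_0^2\le s/2$, and set $c=s/(2C_0)$. For $\epsilon\le\epsilon_0$, an approximation algorithm with running time $O(N^{ck\log k/\epsilon^2})$ would decide 3-SAT with bounded error in time $2^{sn_0/2}\poly(n_0)$, contradicting ETH.
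\end{proof}

\end{document}
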